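\documentclass{autart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Vol}{\operatorname{vol}}

\begin{document}

\begin{frontmatter}

\title{The minimal order of rational recursive identifiers with tunable exponential convergence for multiple-output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many real states an identifier needs to share the freely tunable exponential convergence of recursive least squares with forgetting factor. The setting is a noise-free regression with $m\geq2$ parameters, persistent excitation over windows of at least $m$ samples, and switched rational updates of bounded degree. If the overshoot grows at most polynomially in the inverse decay factor, as it does for least squares, the minimal order is exactly $\lfloor(m+1)^2/4\rfloor$. Below order $\lfloor m^2/4\rfloor$, the degree limits the worst-case rate, whatever the coefficients and the overshoot. For generic regressors with $n<m$ outputs, switched $C^2$ updates can identify the parameter in finite time if and only if the order is at least $\lfloor(m-n+2)^2/4\rfloor$.
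\end{abstract}

\end{frontmatter}

\section{Introduction}
Under persistent excitation, the convergence rate of recursive least squares with forgetting factor (RLSFF) is a design parameter. Exponential convergence was proved for a single output in \cite{johnstone}. Br\"uggemann and Bitmead \cite{bb} proved it for multiple-output (MO) systems and applied it to adaptive model predictive control in \cite{bbmpc}. Their bound on the squared error is a constant times $\lambda^{k-k_0}$, where the forgetting factor $\lambda\in(0,1)$ is arbitrary and affects neither the constant nor the delay $k_0$. This freedom is paid for with memory. For $m$ parameters, RLSFF propagates $m(m+3)/2$ real states, against $m$ for a gradient identifier. Order $O(m)$ suffices for regressors with a shift structure \cite{lmf}, but nonlinear models such as those in \cite{bbmpc} need not have one.

It is therefore natural to ask, as one does for observers, for the least order at which the rate can be assigned. We know of two lines of related work. The first counts real numbers. It includes bounds for the distributed computation of a prescribed function \cite{abelson,luo} and the exact state dimension of ridge regression \cite{alvarez}. An identifier, however, has no prescribed function to compute: it may discard data and wait for more. The second line allows for this, but counts bits. It began with parity learning \cite{raz16,raz17}, for which a tight bound is given in \cite{parity}, and continued with real regression \cite{dks,ssv}. In particular, $O(m^2)$ bits force $\Omega(m\log(1/\epsilon))$ isotropic Gaussian samples for accuracy $\epsilon$ \cite{openai}. Such results do not bound the order, because one real state can hold arbitrarily many bits.

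This note answers the question for switched rational identifiers of bounded degree. When the excitation window has at least $m$ samples, a bound of the form in \cite{bb} can be achieved with $\lfloor(m+1)^2/4\rfloor$ states and with no fewer. For large $m$, about half of the state of RLSFF is thus dispensable, and the other half is not. Below $\lfloor m^2/4\rfloor$ states, arbitrary rates are impossible even with arbitrary overshoot. The lower bounds need only randomly perturbed regressors. We also find the exact benefit of having $n$ generic outputs.

The upper bound is Gaussian elimination, so the contribution is the lower bound. Its proof studies many parameter changes that are invisible to the same state, an idea inspired by the high-moment potentials of \cite{raz17,ssv}. Here the changes are infinitesimal, and they define a Lyapunov-like function of the first two derivatives of the state. The use of algebraic degree to control an exponential rate is in the spirit of \cite{yomdin}.

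\section{Main results}
The data are generated by
\begin{align}\label{eq:sys}
y_{k+1}=\psi_k^T\theta,\qquad k\geq0,
\end{align}
with measured $y_{k+1}\in\R^n$ and $\psi_k\in\R^{m\times n}$, and unknown $\theta\in\R^m$. The error of an estimate $\hat\theta_k$ is $\tilde\theta_k=\theta-\hat\theta_k$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\log^+x=\max\{\log x,0\}$.

\begin{defn}
The sequence $\{\psi_k\}$ is persistently exciting (PE) with window $S$ if there are $0<\alpha\leq\beta$ such that $\alpha I\leq\sum_{i=k}^{k+S}\psi_i\psi_i^T\leq\beta I$ for every $k\geq0$.
\end{defn}

We say that a vector-valued rational function has degree at most $D$ if it equals $P/q$, where the scalar $q$ and the entries of $P$ are polynomials of degree at most $D$. Its domain is $\{q\neq0\}$.

\begin{defn}\label{def:id}
An identifier of order $d$ is a recursion
\begin{align}\label{eq:id}
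(z_{k+1},\hat\theta_{k+1})=F_{b_0\dots b_k}(z_k,\psi_k,y_{k+1}),\qquad z_k\in\R^d,
\end{align}
with fixed $z_0$ and $\hat\theta_0$. The letter $b_k$ belongs to a countable alphabet and is a Borel function of $\psi_0,y_1,\dots,\psi_k,y_{k+1}$. For each word $b_0\dots b_k$, the map $F_{b_0\dots b_k}$ is $C^2$ on an open set, which must contain the argument whenever that word is selected (almost surely, for random data). The identifier is rational of degree $D\geq2$ if there are at most $D$ letters and every map is rational of degree at most $D$.
\end{defn}

The letters model switching logic, clocks and digital memory, none of which counts toward the order. The real coefficients are unrestricted and may vary with time. Updates consisting of a bounded number of arithmetic operations and comparisons are rational of bounded degree.

\begin{defn}\label{def:tun}
A family of rational identifiers indexed by $\lambda\in(0,1)$, with a common order and degree, is tunable for window $S$ if there is an integer $k_0\geq0$ with the following property. For every $\theta$ and every PE sequence with window $S$, there is a $\gamma$, independent of $\lambda$, such that
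\begin{align}\label{eq:tun}
|\tilde\theta_k|^2\leq\gamma\lambda^{k-k_0},\qquad k\geq k_0.
\end{align}
It is weakly tunable if \eqref{eq:tun} holds with a $\gamma$ that may also depend on $\lambda$.
\end{defn}

RLSFF is tunable with $k_0=S+1$. Indeed, the constant in the convergence theorem of \cite{bb} depends on $\lambda$ only through $\sum_{i=0}^S\lambda^{-i}\leq(S+1)\lambda^{-S}$.

The lower bounds use the following data model. It includes arbitrarily small independent uniform perturbations, of a fixed size, of any parameter and any bounded regressor sequence.

\begin{assum}\label{ass}
All entries of $\theta,\psi_0,\psi_1,\dots$ are independent. For some $B\geq1$, each has a density bounded by $B$ and supported in $[-B,B]$.
\end{assum}

We begin with what Gaussian elimination achieves.

\begin{lem}\label{lem:upper}
There are rational identifiers, of degree depending only on $m$ and $n$, with the following properties.
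\begin{enumerate}
\item[(a)] The order is $\lfloor(m+1)^2/4\rfloor$, and $\tilde\theta_k=0$ for $k\geq m(S+1)$ whenever $\{\psi_k\}$ is PE with window $S$.
\item[(b)] For $n<m$, the order is $\lfloor(m-n+2)^2/4\rfloor$, and under Assumption~\ref{ass} almost surely $\tilde\theta_k=0$ for $k\geq m-n+1$.
\end{enumerate}
\end{lem}
\begin{pf}
(a) At stage $l\in\{0,\dots,m\}$, store $l$ equations in the form $[I\ R]\theta=g$. This takes $l(m+1-l)\leq\lfloor(m+1)^2/4\rfloor$ states. For $l<m$, let $v\in\R^m$ stack $-Re_1$ on $e_1$, the first unit vector of $\R^{m-l}$. Each column $a$ of $\psi_k$ supplies an equation. After the first $l$ unknowns are eliminated from it, the next unknown has coefficient $a^Tv$. Let $b_k$ be the index of the first column with $a^Tv\neq0$, and perform one Gauss--Jordan step with this pivot. If there is no such column, or if $l=m$, set $b_k=0$ and keep the state. The word determines the stage. Since $v\neq0$, PE forces an advance within every $S+1$ samples until $l=m$. From then on, output $g=\theta$.

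(b) Put $p=m-n+1$. Almost surely, the first $n-1$ equations of \eqref{eq:sys} express the last $n-1$ parameters through the first $p$. Substitution into the last equation leaves one equation in $p$ unknowns, whose coefficient vector has a density conditionally on the past. Apply (a) to these equations. Every pivot is almost surely nonzero, so the first $p$ parameters are known after $p$ steps. The current measurement supplies the others.\hfill$\blacksquare$
\end{pf}

The converse needs two elementary lemmas.

\begin{lem}\label{lem:poly}
Let $t,t_1,\dots,t_N$ be independent, with densities as in Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For a polynomial $p$ of degree at most $\Delta$ and any $t^*\in\R^N$,
\begin{align*}
\Ex\log|p(t_1,\dots,t_N)|\geq\log|p(t^*)|-C_BN\Delta\log(2+|t^*|),
\end{align*}
where $C_B$ depends only on $B$.
\item[(b)] For a vector-valued rational function $\Omega$ of one variable, of degree at most $\Delta$, and any $u>0$,
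\begin{align*}
\Pr\big(|\Omega'(t)|>u|\Omega(t)|\big)\leq64B\Delta^4/u.
\end{align*}
\end{enumerate}
\end{lem}
\begin{pf}
(a) For complex $\zeta$, we have $\Ex\log|t-\zeta|\geq\log(1+|\zeta|)-C_B'$. This follows from the support bound if $|\zeta|\geq2B+1$, and from the density bound otherwise. Also $|t^*-\zeta|\leq(1+|t^*|)(1+|\zeta|)$ for real $t^*$. Factoring $p$ proves the case $N=1$. In general, replace one variable at a time.

(b) Write $\Omega=P/q$, where we may assume $P\not\equiv0$ and $\Delta\geq1$. Suppose $t$ is at distance at least $\delta$ from the complex zeros of the polynomial $|P|^2$. On the real interval of radius $\delta/(2\Delta)$ about $t$, factoring gives $|P|^2\leq\mathrm{e}\,|P(t)|^2$. Markov's inequality for derivatives of polynomials, applied to each scalar projection of $P$, yields $|P'(t)|\leq4\Delta^3|P(t)|/\delta$. The same argument applies to $q$. Hence $|\Omega'|\leq8\Delta^3|\Omega|/\delta$ outside a set of length $8\Delta\delta$. Take $\delta=8\Delta^3/u$.\hfill$\blacksquare$
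\end{pf}

Let $\wedge^qM$ denote the array of all minors of order $q$ of a matrix $M$, with $\wedge^0M=1$.

\begin{lem}\label{lem:mat}
Let $M$ be a differentiable matrix function of one variable, with $N$ rows. Suppose that at some point $|(\wedge^qM)'|\leq L|\wedge^qM|$ for all $q$. Let $\mu_1\geq\mu_2\geq\dots$ be the singular values there, padded with zeros.
\begin{enumerate}
\item[(a)] If $q\leq\operatorname{rank}M$ and the unit vectors $e$ and $x$ are orthogonal to the first $q$ left and right singular vectors, respectively, then $|e^TM'x|\leq2^{N+1}L\mu_{q+1}$.
\item[(b)] If $Mw=0$, there is a $\xi$ with $M\xi+M'w=0$ and $|\xi|\leq L|w|$.
\end{enumerate}
\end{lem}
\begin{pf}
The hypothesis is invariant under constant orthogonal changes of basis.

(a) Use the first $q$ singular vectors, followed by $e$ and $x$, as the leading basis vectors. At the point, the leading block of size $q+1$ is diagonal, and its last entry $\nu=e^TMx$ satisfies $|\nu|\leq\mu_{q+1}$. The leading minors therefore obey $\Delta_{q+1}'=\Delta_q\nu'+\nu\Delta_q'$, where $\Delta_q=\mu_1\cdots\mu_q>0$. By hypothesis, $|\Delta_q'|\leq2^NL\Delta_q$ and $|\Delta_{q+1}'|\leq2^NL\Delta_q\mu_{q+1}$. Solve for $\nu'$.

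(b) Let $q=\operatorname{rank}M$ and make $M$ diagonal at the point. By (a), $M'_{il}=0$ for $i,l>q$, so $M'w$ lies in the range of $M$. For $i\leq q<l$, replace column $i$ by column $l$ in the leading minor of order $q$. The resulting minor has derivative $\pm\Delta_qM'_{il}/\mu_i$. Since $|\wedge^qM|=\Delta_q$, we get $\sum_{i\leq q<l}(M'_{il}/\mu_i)^2\leq L^2$. This bounds the least-norm solution $\xi$.\hfill$\blacksquare$
\end{pf}

We can now state the main theorem. Its constant does not depend on the coefficients of the identifier, so no tuning can circumvent it.

\begin{thm}\label{thm:main}
Let $1\leq n<m$ and let Assumption~\ref{ass} hold. There is a constant $C$, depending only on $m$ and $B$, such that every identifier of order $d$ has the following properties.
\begin{enumerate}
\item[(i)] If $d<\lfloor(m-n+2)^2/4\rfloor$, then almost surely $\tilde\theta_k\neq0$ for all $k\geq1$.
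\item[(ii)] If $d<\lfloor(m-n+2)^2/4\rfloor$ and the identifier is rational of degree $D$, then
\begin{align*}
\Ex\log^+(1/|\tilde\theta_k|)\leq C^k\log D,\qquad k\geq1.
\end{align*}
\item[(iii)] If $d<\lfloor(m-n+1)^2/4\rfloor$ and the identifier is rational of degree $D$, then
\begin{align*}
\Ex\log^+(1/|\tilde\theta_k|)\leq Ck\log D,\qquad k\geq1.
\end{align*}
\end{enumerate}
\end{thm}
\begin{pf}
There are five parts. Part~I controls second derivatives of the state. Part~II introduces a volume and shows that one measurement reduces it by a limited amount, as long as enough parameter directions are undetermined. Parts~III and~IV show that a small order leaves that many directions undetermined. Part~V closes the induction.

The positive constants $c$ and $C$ depend only on $m$ and $B$ and may change between lines. Put $r=\lfloor(m-n+1)/2\rfloor$ and $j=m-n+1-r$. Then $r,j\geq1$ and
\begin{align}\label{eq:rj}
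rj=\lfloor(m-n+1)^2/4\rfloor,\qquad(r+1)j=\lfloor(m-n+2)^2/4\rfloor.
\end{align}

\textit{Part I}:
Call $h=(\theta,\psi_0,\dots,\psi_{k-1})$ the history at time $k$. For a fixed word, \eqref{eq:sys} and \eqref{eq:id} make $z_k$ and $\hat\theta_k$ into $C^2$ functions on an open set of histories. All derivatives at $h$ are taken with the word selected at $h$ held fixed. Tangent vectors are written $w=(v,u_0,\dots,u_{k-1})$, and $\partial_w$ is the directional derivative. Set
\begin{align*}
Zw=\partial_wz_k,\quad H(w,x)=\partial_w\partial_xz_k,\quad\cK=\ker Z,\quad\cX=\{w:v=0\}.
\end{align*}
Thus $\cK$ consists of the changes that the state does not see to first order, and $\cX$ of the changes of the regressors alone.

For a constant $\omega\in(0,\frac12]$, chosen below, and a scale $\rho\in\{1,\frac12,\frac14,\dots\}$, define
\begin{align}\label{eq:norm}
\pi w=\frac{v}{\rho\,\omega^k},\qquad\|w\|^2=|\pi w|^2+\sum_{i=0}^{k-1}\omega^{-2(k-i)}|u_i|^2.
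\end{align}
Orthogonality of tangent vectors refers to this norm. Give a scalar coordinate $t$ of $h$ the age $a(t)=k-i$ if it belongs to $\psi_i$, and $a(t)=k$ if it belongs to $\theta$. The $t$-component of $w$ is then at most $\omega^{a(t)}\|w\|$ in modulus.

For $k\geq1$, let $M$ be the matrix of $Z$ with column $t$ multiplied by $\omega^{a(t)}$. Form the following list of vector functions of $h$:
\begin{itemize}
\item the error $\tilde\theta_k$;
\item for $0\leq l\leq q\leq d$, the vector $\Omega_{q,l}$ of those minors of order $q$ of $M$ that use exactly $l$ columns belonging to $\theta$;
\item for a rational identifier only, the arrays $\wedge^q(\pi\Pi)$, $q\leq m$, in orthonormal coordinates, where $\rho=1$ and $\Pi$ is the orthogonal projector onto $\cK$.
\end{itemize}
In the rational case, the rank of $Z$ is locally constant outside a null set, so $\Pi$ is smooth there. Let $\ell_t$ be the least nonnegative number with $|\partial\Omega/\partial t|\leq\ell_t|\Omega|$ at $h$ for all $\Omega$ in the list, or $\infty$ if there is none. Put $\Lambda_k=2+\sum_t\omega^{a(t)}\ell_t$. For every $\rho$ and every $\Omega$ in the list,
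\begin{align}\label{eq:logder}
|\partial_w\Omega|\leq\Lambda_k\|w\|\,|\Omega|.
\end{align}
The derivative of a $C^1$ function vanishes almost everywhere on its zero set, and there are countably many words. Hence $\Lambda_k<\infty$ almost surely. For statement (i) this is all we need, and we take $\omega=\frac12$.

For a rational identifier, fix all coordinates except one coordinate $t$, of age $a$. By causality, only the last $a$ letters can depend on $t$, which leaves at most $D^a$ words. Fix one of them. The state at time $k-a$ and its Jacobian do not depend on $t$, while the data and their Jacobians are affine in $t$. Each later step raises the degree of the state in $t$ from $\Delta$ to at most $D(\Delta+1)$. The Jacobian of each update has degree at most $2D$. By the chain rule, $\tilde\theta_k$ and $M$ have degree at most $D^{Ca}$ in $t$. The same holds for the whole list, because $d\leq m^2$ and locally
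\begin{align*}
\Pi=I-M_1^T(M_1M_1^T)^{-1}M_1,
\end{align*}
where $M_1$ is one of the at most $2^d$ row submatrices of $M$. Lemma~\ref{lem:poly}(b) and a union bound give $\Pr(\ell_t>u)\leq D^{C_1a}/u$, with $C_1$ depending only on $m$ and $B$. Thus $\Ex\sqrt{\ell_t}\leq2D^{C_1a/2}$. Choose $\omega=D^{-C_1-1}$. At most $m(n+1)$ coordinates share an age, so $\Ex\sqrt{\Lambda_k}\leq\sqrt2+C\sum_{a\geq1}D^{-a/2}\leq C$. In the rational case, therefore,
\begin{align}\label{eq:Lambda}
\Ex\log\Lambda_k\leq C,\qquad\log(1/\omega)\leq C\log D.
\end{align}

We record two consequences of \eqref{eq:logder} for the equation
\begin{align}\label{eq:xi}
Z\xi+H(w,x)=0.
\end{align}
\begin{enumerate}
\item[(A)] If $w\in\cK$ and $x$ is arbitrary, then \eqref{eq:xi} is solvable. Its least-norm solution $\xi(w,x)$ is bilinear, and $\|\xi(w,x)\|\leq\Lambda_k\|w\|\|x\|$.
\item[(B)] If $x\in\cK\cap\cX$ and $w$ is arbitrary, then \eqref{eq:xi} has a solution $\xi\in\cX$ with the same bound.
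\end{enumerate}
Indeed, in orthonormal coordinates for \eqref{eq:norm}, the minors of order $q$ of $Z$ form the blocks $\rho^l\Omega_{q,l}$. Lemma~\ref{lem:mat}(b), in the direction $x$, gives (A). The minors of $Z|_{\cX}$ form $\Omega_{q,0}$. The same lemma, in the direction $w$, gives (B). At $k=0$ we have $Z=0$ and $H=0$, so (A) and (B) hold with $\Lambda_0=2$.

\textit{Part II}:
Call $\bw=(w_1,\dots,w_r)\in\cK^r$ admissible if all $\|w_i\|\leq1$. Let $\cC(\bw)\subset\R^{m\times r}$ be the set of matrices $[\pi\xi_1\ \cdots\ \pi\xi_r]$ for which there is an $x\in\cX$ with
\begin{align}\label{eq:witness}
\|x\|\leq1,\qquad\|\xi_i\|\leq1,\qquad Z\xi_i+H(w_i,x)=0,\qquad i=1,\dots,r.
\end{align}
We call $(x,\xi_1,\dots,\xi_r)$ a witness. The set $\cC(\bw)$ describes how freely $r$ invisible parameter directions can be moved at a fixed $\theta$. It is compact, convex and symmetric, and lies in the product of $r$ unit balls. Normalize volume so that this product has volume one, and set
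\begin{align*}
V_k(\rho)=\sup_{\bw\text{ admissible}}\Vol\cC(\bw),\qquad W_k=\max_\rho\sqrt\rho\,V_k(\rho).
\end{align*}
The maximum exists because $V_k\leq1$. Moreover, $V_0=W_0=1$, and $V_k(\rho)$ is upper semicontinuous in $(Z,H)$, hence measurable.

Let $1\geq s_1\geq\dots\geq s_m\geq0$ be the singular values of $\pi|_{\cK}$, padded with zeros. Let $e_1,\dots,e_m$ be a corresponding orthonormal basis of $\R^m$. For $s_l>0$, let $g_l\in\cK$ be orthonormal vectors with $\pi g_l=s_le_l$. Put $\eta=\eta_k(\rho)=s_{r+n}$. We show that, if $V_k(\rho)>0$ and $\eta>0$, then
\begin{align}
\Ex[\log V_{k+1}(\rho)\mid h]&\geq\log V_k(\rho)-C\log\frac{\Lambda_k}{\eta\,\omega},\label{eq:step}\\
|\tilde\theta_{k+1}|&\geq\rho\,\eta\,\omega^{k+1}/\Lambda_{k+1}.\label{eq:err}
\end{align}

Mark objects at time $k+1$ by a plus sign. By \eqref{eq:norm},
\begin{align*}
\|(w,u_k)\|_+^2=\omega^{-2}(\|w\|^2+|u_k|^2),\qquad\pi_+(w,u_k)=\pi w/\omega.
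\end{align*}
Whichever letter is selected, $z_{k+1}$ and $\hat\theta_{k+1}$ are $C^2$ functions of $f=(z_k,\psi_k,\psi_k^T\theta)$. If $w\in\cK$ and $\psi_k^T\pi w=0$, then $w^+=(\omega w,0)$ satisfies $\|w^+\|_+=\|w\|$ and $\partial_{w^+}f=0$. Since $r\geq1$, the span of $g_1,\dots,g_{r+n}$ contains such a unit vector $w$, and $|\pi w|\geq\eta$. For this vector, $\partial_{w^+}\hat\theta_{k+1}=0$, so $|\partial_{w^+}\tilde\theta_{k+1}|\geq\rho\eta\omega^{k+1}$. With \eqref{eq:logder}, this proves \eqref{eq:err}.

For \eqref{eq:step}, write
\begin{align*}
A(\bw)=[\pi w_1\ \cdots\ \pi w_r],\qquad\Gamma(\bw)=\det A(\bw)^TA(\bw).
\end{align*}
Suppose that $\bw$ is admissible, $\psi_k^TA=0$ and $\Gamma>0$. Take $Y\in\cC(\bw)$ with witness $(x,\xi_1,\dots,\xi_r)$. The matrix $X=-A(A^TA)^{-1}Y^T\psi_k$ satisfies $\psi_k^TY+X^TA=0$ and $|X|\leq C/\sqrt\Gamma$. With $\kappa=c\,\omega\sqrt\Gamma$, put
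\begin{align*}
w_i^+=(\omega w_i,0),\qquad x^+=\kappa(x,X),\qquad\xi_i^+=\kappa\omega(\xi_i,0).
\end{align*}
For small $c$, these vectors have norm at most one. They satisfy
\begin{align}\label{eq:f}
\partial_{w_i^+}f=0,\qquad\partial_{\xi_i^+}f+\partial_{w_i^+}\partial_{x^+}f=0.
\end{align}
In the second identity, the $z_k$-component vanishes by \eqref{eq:witness} and the $\psi_k$-component vanishes trivially. The last component is a multiple of $\psi_k^T\pi\xi_i+X^T\pi w_i=0$. By the chain rule, \eqref{eq:f} remains true with $z_{k+1}$ in place of $f$: the term with the second derivative of the update contains the factor $\partial_{w_i^+}f=0$. Since $\pi_+\xi_i^+=\kappa\pi\xi_i$, we obtain
\begin{align}\label{eq:incl}
\cC_+(\bw^+)\supset c\,\omega\sqrt{\Gamma(\bw)}\;\cC(\bw).
\end{align}

It remains to find a good $\bw$ with $\psi_k^TA(\bw)=0$. We first replace the volume by a polynomial. By (A), the solutions of the equations in \eqref{eq:witness} are $\xi_i=\xi(w_i,x)+\zeta_i$ with $\zeta_i\in\cK$, and the two terms are orthogonal. On the Euclidean space $\cX\oplus\cK^r$, define
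\begin{align*}
L_\bw(x,\zeta_1,\dots,\zeta_r)=\big[\pi\xi(w_i,x)+\pi\zeta_i\big]_{i=1}^r,\qquad Q(\bw)=\det L_\bw L_\bw^T.
\end{align*}
Then $Q$ is a nonnegative polynomial on $\cK^r$ of degree at most $2rm$. For admissible $\bw$, the set $\cC(\bw)$ lies between the images under $L_\bw$ of the balls of radii $1/(1+\Lambda_k)$ and $\sqrt{r+1}$. Hence
\begin{align}\label{eq:Q}
c\,\Lambda_k^{-rm}\sqrt{Q(\bw)}\leq\Vol\cC(\bw)\leq C\sqrt{Q(\bw)}.
\end{align}
Let $R=Q\,\Gamma^{rm}$. By \eqref{eq:incl} and \eqref{eq:Q}, every admissible $\bw$ with $\psi_k^TA(\bw)=0$ satisfies
\begin{align}\label{eq:R}
V_{k+1}(\rho)^2\geq c\,(\omega/\Lambda_k)^{2rm}R(\bw).
\end{align}
The matrix $L_\bw L_\bw^T$ is a sum of two positive semidefinite terms, one constant and one homogeneous quadratic in $\bw$. As $\Gamma$ is homogeneous, it follows that $R(\tau\bw)\geq\tau^CR(\bw)$ for $0<\tau\leq1$.

Let $\bw^0$ maximize $Q$ over the admissible tuples, so that $Q(\bw^0)\geq cV_k(\rho)^2$. Put $G=[\pi g_{r+1}\ \cdots\ \pi g_{r+n}]$, and let $\Gamma_1(\bw)$ be the Gram determinant of the columns of $[A(\bw)\ G]$. For admissible $\bw$ we have $\Gamma_1\leq\Gamma\leq1$, and $\Gamma_1(g_1,\dots,g_r)\geq\eta^{2m}$. Apply Lemma~\ref{lem:poly}(a) to $Q$ and to $\Gamma_1$ at a uniform point of the segment from $\bw^0$ to $(g_1,\dots,g_r)$, and add the results. This yields an admissible $\bw^*$ with
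\begin{align*}
Q(\bw^*)\Gamma_1(\bw^*)\geq c\,\eta^{2m}Q(\bw^0).
\end{align*}
Since $Q(\bw^*)\leq Q(\bw^0)$, we conclude that
\begin{align}\label{eq:star}
\Gamma_1(\bw^*)\geq c\,\eta^{2m},\qquad R(\bw^*)\geq c\,\eta^CV_k(\rho)^2.
\end{align}
In particular, there is a $\psi^*$ with $\psi^{*T}[A(\bw^*)\ G]=[0\ I]$ and $|\psi^*|\leq C\eta^{-m}$. Viewing tuples as matrices with columns in $\cK$, define
\begin{align*}
\bw(\psi)=\det(\psi^TG)\,\bw^*-[g_{r+1}\ \cdots\ g_{r+n}]\operatorname{adj}(\psi^TG)\,\psi^TA(\bw^*).
\end{align*}
This is a polynomial of degree at most $n$ in $\psi$, with $\psi^TA(\bw(\psi))=0$ and $\bw(\psi^*)=\bw^*$. Because $\psi_k$ is bounded, $c\,\bw(\psi_k)$ is admissible. So \eqref{eq:R} holds with $R(\bw(\psi_k))$ on the right, after its constant is decreased. Since $\psi_k$ is independent of $h$, Lemma~\ref{lem:poly}(a) gives
\begin{align*}
\Ex[\log R(\bw(\psi_k))\mid h]\geq\log R(\bw^*)-C\log(2/\eta).
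\end{align*}
Together with \eqref{eq:star}, this proves \eqref{eq:step}.

\textit{Part III}:
Suppose that $W_k>0$ and that $\rho$ attains the maximum defining $W_k$. We show that
\begin{align}\label{eq:thick}
\dim Z\cX<rj\quad\Longrightarrow\quad\eta_k(\rho)\geq c\,\Lambda_k^{-2}.
\end{align}
Choose an admissible $\bw$ such that $\cC=\cC(\bw)$ has volume at least $V_k(\rho)/2$. Then $\cC$ is a neighborhood of zero. The index set $J=\{r+n,\dots,m\}$ has $j$ elements. For $l\in J$ and $i\leq r$, let $E_{li}\in\R^{m\times r}$ have $e_l$ in column $i$ and zeros elsewhere. Put $\delta=1/(2rj\Lambda_k)$. We claim that
\begin{align}\label{eq:claim}
s_lE_{li}\notin\delta\cC\quad\text{for some }l\in J,\ i\leq r.
\end{align}
Suppose not. Then $\sigma_lE_{li}\in\delta\cC$ for all such $l$ and $i$, where $\sigma_l=s_l$ if $s_l>0$, and $\sigma_l>0$ is sufficiently small otherwise. Each of these $rj$ matrices has a witness whose components have norm at most $\delta$. As $rj>\dim Z\cX$, some linear combination $(x,\xi_1,\dots,\xi_r)$ of these witnesses has $Zx=0$, with coefficients $\chi_{li}$ normalized by $\max|\chi_{li}|=1$. Its components have norm at most $rj\delta$. By (B), there are $\xi_i'\in\cX$ with $Z\xi_i'=Z\xi_i$ and $\|\xi_i'\|\leq\Lambda_krj\delta$. Then $\zeta_i=\xi_i-\xi_i'$ satisfies
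\begin{align*}
\zeta_i\in\cK,\qquad\|\zeta_i\|\leq\tfrac34,\qquad\pi\zeta_i=\sum_{l\in J}\chi_{li}\sigma_le_l.
\end{align*}
For a pair with $|\chi_{li}|=1$, this gives $\sigma_l=|e_l^T\pi\zeta_i|\leq\frac34s_l<\sigma_l$. The contradiction proves \eqref{eq:claim}.

Now take any $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\geq\eta$. Passing from the scale $\rho$ to $\tau\rho$, and from a vector $\xi$ to $\tau\xi$, preserves $\pi\xi$ and does not increase the norm. The norm on $\cX$ is unchanged. Thus $\tau\bw$ is admissible at scale $\tau\rho$, and its set $\cC'$ at that scale contains $\cC$. For the pair in \eqref{eq:claim}, we have $0<s_l\leq\tau$, so $g_l$ has norm at most $\sqrt2$ at the new scale. The witness with $\xi_i=g_l/2$ and all other components zero shows that
\begin{align*}
Y=\frac{s_l}{2\tau}E_{li}\in\cC',\qquad\text{whereas}\qquad Y\notin\frac{\delta}{2\tau}\cC.
\end{align*}
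By symmetry and convexity, the longest chord of $\cC$ parallel to $Y$ is the central one, so all these chords have length at most $4\tau|Y|/\delta$. The chord length of $\cC'$ in this direction is a nonnegative concave function on the projection of $\cC$ along $Y$, and is at least $2|Y|$ at the origin. By comparison with a cone, its mean is at least $2|Y|/(rm)$. Therefore
\begin{align*}
V_k(\tau\rho)\geq\Vol\cC'\geq\frac{\delta}{2rm\tau}\Vol\cC\geq\frac{\delta}{4rm\tau}V_k(\rho).
\end{align*}
On the other hand, $\sqrt\tau\,V_k(\tau\rho)\leq V_k(\rho)$ by the choice of $\rho$. Hence $\sqrt\tau\geq\delta/(4rm)$ for every such $\tau$. This forces $\eta\geq\frac12(\delta/(4rm))^2$ and proves \eqref{eq:thick}.

\textit{Part IV}:
Let the identifier be rational and take $\rho=1$. We show that
\begin{align}\label{eq:slab}
d<(r+1)j\quad\Longrightarrow\quad V_k(1)\leq C\Lambda_k\,\eta_k(1).
\end{align}
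We may assume $\eta\leq\frac12$, which implies $k\geq1$. Put $q=\min\{r+n-1,\dim\pi\cK\}$, so that $s_{q+1}=\eta$. Let $\cK_0$ be the orthogonal complement of $g_1,\dots,g_q$ in $\cK$. Its codimension in the tangent space is at most $d+m-j$, and $|\pi x'|\leq\eta\|x'\|$ for $x'\in\cK_0$. Hence $\cK_0$ projects injectively onto a subspace $\cX_0$ of $\cX$, whose codimension in $\cX$ is at most $d-j<rj$.

Let $\bw$ be admissible and $x\in\cX_0$. Write $x=x'-x''$, where $x'\in\cK_0$ and $x''$ is the parameter part of $x'$. Then $\|x'\|\leq2\|x\|$ and $\|x''\|\leq2\eta\|x\|$. By (A), $\|\xi(w_i,x'')\|\leq2\Lambda_k\eta\|x\|$. Differentiating $Z\Pi=0$ in the direction $w_i$ gives
\begin{align*}
H(w_i,x')+Z(\partial_{w_i}\Pi)x'=0.
\end{align*}
As $\Pi(\partial_{w_i}\Pi)\Pi=0$, the vector $(\partial_{w_i}\Pi)x'$ is orthogonal to $\cK$, so it equals $\xi(w_i,x')$. Apply Lemma~\ref{lem:mat}(a) to $\pi\Pi$, using \eqref{eq:logder}. It gives $|e_l^T\pi\xi(w_i,x')|\leq C\Lambda_k\eta\|x'\|$ for $l\in J$. Altogether,
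\begin{align*}
|e_l^T\pi\xi(w_i,x)|\leq C\Lambda_k\eta\|x\|,\qquad x\in\cX_0,\ l\in J,\ i\leq r.
\end{align*}
Also $|e_l^T\pi\zeta|\leq\eta\|\zeta\|$ for $\zeta\in\cK$ and $l\in J$.

For a point of $\cC(\bw)$, consider the $rj$ coordinates $e_l^T\pi(\xi(w_i,x)+\zeta_i)$, $l\in J$, $i\leq r$. Up to an error $C\Lambda_k\eta$, they are a linear function of the component of $x$ orthogonal to $\cX_0$. That component ranges over fewer than $rj$ dimensions. Thus $\cC(\bw)$ lies within $C\Lambda_k\eta$ of a hyperplane, which proves \eqref{eq:slab}.

\textit{Part V}:
For (i), we have $d<(r+1)j$ by \eqref{eq:rj}. Assume inductively that $W_k>0$ almost surely, and let $\rho$ be the largest maximizing scale. The rank--nullity theorem, applied to $Z$ and to $Z|_{\cX}$, gives
\begin{align*}
\dim Z\cX=\operatorname{rank}Z-(m-\dim\pi\cK).
\end{align*}
If $\eta=0$, then $m-\dim\pi\cK\geq j$, so $\dim Z\cX\leq d-j<rj$. This contradicts \eqref{eq:thick}. Hence $\eta>0$, and \eqref{eq:step} and \eqref{eq:err} give $W_{k+1}>0$ and $\tilde\theta_{k+1}\neq0$ almost surely.

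For (ii), keep $\rho=1$ and put $U_k=-\Ex\log V_k(1)$. By \eqref{eq:slab}, $\eta\geq cV_k(1)/\Lambda_k$. Then \eqref{eq:Lambda} and \eqref{eq:step} give $U_{k+1}\leq CU_k+C\log D$. As $U_0=0$, we obtain $U_k\leq C^k\log D$ with a larger $C$. By \eqref{eq:err},
\begin{align*}
\Ex\log^+(1/|\tilde\theta_{k+1}|)\leq(k+1)\log(1/\omega)+U_k+C,
\end{align*}
and (ii) follows.

For (iii), we have $\dim Z\cX\leq d<rj$ at every step. Let $\rho$ again be the largest maximizing scale. Since $W_{k+1}\geq\sqrt\rho\,V_{k+1}(\rho)$, the bounds \eqref{eq:Lambda}, \eqref{eq:step} and \eqref{eq:thick} yield
\begin{align*}
\Ex\log W_{k+1}\geq\Ex\log W_k-C\log D.
\end{align*}
Thus $\Ex\log W_k\geq-Ck\log D$. Finally, $\rho\geq W_k^2$ because $V_k\leq1$, so \eqref{eq:err} gives
\begin{align*}
|\tilde\theta_{k+1}|\geq c\,\omega^{k+1}W_k^2\,\Lambda_k^{-2}\Lambda_{k+1}^{-1}.
\end{align*}
Taking logarithms and using \eqref{eq:Lambda} proves (iii).\hfill$\blacksquare$
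\end{pf}

By Lemma~\ref{lem:upper}(b), the threshold in (i) and (ii) is exact for every $n<m$. Over the whole PE class, further outputs bring no saving, because PE permits regressors of rank one.

\begin{cor}\label{cor}
Let $m\geq2$, $n\geq1$ and $S\geq m-1$, and consider PE sequences with window $S$.
\begin{enumerate}
\item[(a)] The least order of a tunable family is $\lfloor(m+1)^2/4\rfloor$.
\item[(b)] This is also the least order of an identifier, rational or not, that reaches $\theta$ in finite time for every $\theta$ and every such sequence.
\item[(c)] The least order of a weakly tunable family is at least $\lfloor m^2/4\rfloor$ and at most $\lfloor(m+1)^2/4\rfloor$. More precisely, suppose a rational identifier of degree $D$ and order below $\lfloor m^2/4\rfloor$ satisfies \eqref{eq:tun} for every $\theta$ and every such sequence, with $\gamma$ depending on both. Then $\lambda\geq D^{-C}$, where $C$ depends only on $m$.
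\end{enumerate}
\end{cor}
\begin{pf}
All upper bounds follow from Lemma~\ref{lem:upper}(a), with the same identifier for every $\lambda$ and $k_0=m(S+1)$.

For the lower bounds, let $\theta$ be uniform on $[-1,1]^m$, and set all columns of $\psi_k$ except the first to zero. Let the first column cycle through the unit vectors of $\R^m$, with independent perturbations uniform on $[-1/(2m),1/(2m)]$ added to its entries. Any $m$ consecutive first columns form a matrix within $\frac12$ of a permutation matrix. Hence every realization is PE with window $S$. On these data the identifier acts as a single-output identifier of the same order and degree, so Theorem~\ref{thm:main} applies with $n=1$ and $B=m$.

Statement (i) proves (b). For a tunable family, $\tilde\theta_{k_0+1}\to0$ in every realization as $\lambda\to0$. By Fatou's lemma, $\Ex\log^+(1/|\tilde\theta_{k_0+1}|)\to\infty$. Below order $\lfloor(m+1)^2/4\rfloor$ this contradicts (ii), which proves (a). In (c), every realization has
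\begin{align*}
\liminf_{k\to\infty}k^{-1}\log^+(1/|\tilde\theta_k|)\geq\tfrac12\log(1/\lambda).
\end{align*}
Fatou's lemma and (iii) give $\log(1/\lambda)\leq C\log D$.\hfill$\blacksquare$
\end{pf}

\begin{rem}
Within Definition~\ref{def:id}, the growth $k\log D$ in Theorem~\ref{thm:main}(iii) cannot be improved. The switching rule may depend on all past data, so it can solve for $\theta$ after $m$ samples and then spell out $\lfloor\log_2D\rfloor$ binary digits per step, even with $d=0$. Up to the constant $C$, real states below the threshold are worth no more than these digits.
\end{rem}

\begin{rem}
If $\alpha$ is known, the identifier of Lemma~\ref{lem:upper}(a) may wait for a pivot with $(a^Tv)^2\geq\alpha/(n(S+1))$. One occurs in every window, since $|v|\geq1$. The final estimate is then linear in the outputs, with coefficients bounded in terms of $m$, $n$, $S$, $\alpha$ and $\beta$. Bounded output noise therefore causes a proportionally bounded error at the minimal order. We do not claim that the noise gain is comparable to that of RLSFF.
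\end{rem}

\section{Conclusion}
For switched rational identifiers of bounded degree and excitation windows of at least $m$ samples, the tunable convergence bound of RLSFF requires exactly $\lfloor(m+1)^2/4\rfloor$ real states. With $n<m$ generic outputs, finite-time identification by switched $C^2$ updates requires exactly $\lfloor(m-n+2)^2/4\rfloor$. If the overshoot is unrestricted, we have determined the minimal order for an assignable rate only up to a gap of $\lceil m/2\rceil$ states. Closing this gap remains open, as does extending the quantitative bounds to algebraic updates such as square-root filters.

\end{document}
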